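# Infeasible Variance-Reduction Algorithms under Orthogonality Constraints: Optimal Complexity for Unequally Smooth Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landing algorithm minimizes a function under orthogonality constraints using matrix products only. For an average of $N$ smooth functions, Ablin, Vary, Gao and Absil showed that its SAGA variant finds an $\epsilon$-critical point in $O(N^{2/3}\epsilon^{-2})$ iterations. In terms of the smoothness constants $L_1,\dots,L_N$ of the components, the best factor in front of $\epsilon^{-2}$ that we know of, with or without constraints, is $\sqrt N$ times their arithmetic mean. We give a landing method that replaces the arithmetic mean by the power mean of order $2/3$. If $D$ is the initial gap, it uses at most $N+48N^{-1}(\sum_iL_i^{2/3})^{3/2}D\epsilon^{-2}$ component gradients in expectation. The gain can be as large as $\sqrt N$, and the bound involves neither the dimensions nor the size of the gradient. We also give a variant that learns its sampling probabilities and a variant for very large $N$. Finally, we prove a lower bound for all randomized algorithms. It matches our bound up to a constant under the weighted smoothness condition used in the analysis, and up to $O(\sqrt{\log N})$ for every prescribed list $L_1,\dots,L_N$.

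## 1. Introduction

Given functions $f_1,\dots,f_N$ from $\mathbb R^{n\times p}$ to $\mathbb R$, we study the problem

$$\min_X\ f(X)=\frac1N\sum_{i=1}^Nf_i(X)\qquad\text{s.t.}\quad X\in\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}.\tag{1}$$

Principal and independent component analysis (PCA and ICA) are of this form. In both, the component attached to a data point $a_i$ has a gradient with Lipschitz constant $L_i=\|a_i\|^2$. When the data are heavy-tailed or unevenly weighted, these constants differ by orders of magnitude.

Riemannian methods solve (1) by retracting every iterate onto the Stiefel manifold $\mathrm{St}(p,n)$. The landing method of Ablin and Peyré (2022) replaces the retraction by a term that pulls the iterates towards the constraint. Ablin, Vary, Gao and Absil (2024) extended it to rectangular matrices and to finite sums. Their deterministic, stochastic and SAGA versions reach $\|\operatorname{grad}f\|\le\epsilon$ in $O(\epsilon^{-2})$, $O(\epsilon^{-4})$ and $O(N^{2/3}\epsilon^{-2})$ iterations.

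Recursive gradient estimators are known to lower $N^{2/3}$ to $\sqrt N$, which is optimal when the $L_i$ are equal. These estimators clear their accumulated error with a pass over all the data, so a few rough components force frequent evaluations of all the others. We let each component clear its error at its own rate. The resulting complexity is governed by the power mean

$$\bar L_r=\Big(\frac1N\sum_{i=1}^NL_i^r\Big)^{1/r}\qquad\text{of order } r=\tfrac23,$$

which satisfies $\bar L_1/\sqrt N\le\bar L_{2/3}\le\bar L_1$. Table 1 compares the bounds.

| Method | Constraint | Factor of $D\epsilon^{-2}$ | When $L_i=N/i^2$ |
|---|---|---|---|
| Landing SAGA (Ablin et al., 2024) | landing | $N^{2/3}L_g^{1/3}L_{\max}^{2/3}$ | $N^{4/3}L_g^{1/3}$ |
| SPIDER, PAGE (Fang et al., 2018; Li et al., 2021) | none | $\sqrt N\,\bar L_2$ | $N$ |
| Importance sampling (Horváth and Richtárik, 2019; Tyurin et al., 2023) | none | $\sqrt N\,\bar L_1$ | $\sqrt N$ |
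| **Proposition 5** | landing or none | $\sqrt N\,\bar L_{2/3}$ | $1$ |
| **Proposition 8** (lower bound) | any treatment | $\frac1N\sum_i\sqrt i\,L_i$ | $1$ |

*Table 1: Number of component gradients, up to constants and one initial pass. Here $L_{\max}=L_1\ge\dots\ge L_N$, $D$ is the initial gap, and $L_g$ is the smoothness constant of the merit function of Ablin et al. (2024).*

After a review of earlier work, the paper proceeds as follows.

- Section 2 analyzes a landing step driven by an arbitrary gradient estimate. It also introduces a potential for errors whose parts decay at different rates.
- Section 3 contains the algorithms. Subsection 3.1 gives the main result, Subsection 3.2 removes the need to know the $L_i$, and Subsection 3.3 removes the initial pass over the data. Subsection 3.4 gives the lower bound, and Subsection 3.5 discusses time and memory.

We improve on Ablin et al. (2024) in three ways: i) the sample complexity goes below both their bound and those of recursive estimators; ii) it does not involve the landing parameter, the size of $\nabla f$, or any derivative beyond the Lipschitz constants; iii) the step size is that of a full-gradient method, so the number of matrix products carries no factor of $N$. When all the $L_i$ are comparable, we recover the known order $N+\sqrt N\epsilon^{-2}$ and no better. The paper is theoretical and reports no experiments.

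**Notation.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $\operatorname{skew}(A)=\frac12(A-A^\top)$. For every $X\in\mathbb R^{n\times p}$, we set $\Delta(X)=X^\top X-I_p$ and $\operatorname{grad}f(X)=\operatorname{skew}(\nabla f(X)X^\top)X$. The optimal value of (1) is $f^*$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Our tolerance $\epsilon$ applies to the gradient norm, whereas that of Ablin et al. (2024) applies to its square.

### 1.1 Prior Work on Finite Sums with Orthogonality Constraints

**Riemannian methods.** Riemannian SPIDER (Zhou et al., 2019) uses $O(\min\{N+\sqrt N\epsilon^{-2},\epsilon^{-3}\})$ gradients. Yuan et al. (2026) obtain $O(N+\sqrt N\epsilon^{-2})$ on the Stiefel manifold with adaptive steps and without vector transport. Both use retractions and a single smoothness constant for all components.

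**Infeasible methods.** Schechtman et al. (2023) analyze landing for general equality constraints with a nonsmooth merit function, which we borrow. Zhang et al. (2026) and Zeng et al. (2026) improve the feasibility of stochastic landing by giving the two terms of the field different step sizes.

### 1.2 Prior Work on Unequal Smoothness Constants

For nonconvex sums, importance sampling replaces $\bar L_2$ by $\bar L_1$ (Horváth and Richtárik, 2019; Tyurin et al., 2023). The second paper also exploits similarity between components, which is a different hypothesis that we do not make. Lazily aggregated gradients (Chen et al., 2018) refresh smoother components less often. Sums of the form $\sum_i\sqrt{L_i}$ appear for convex problems (Jin et al., 2022) and for variational inequalities (Diakonikolas, 2024). The latter work also combines a table with extrapolation, and gains up to $\sqrt N$ for very unequal constants.

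With a common probability for all components, our memory update is, up to the value of a momentum parameter, the partial-participation rule of Tyurin and Richtárik (2023). Our contributions are the component-dependent rates, their analysis, and the resulting exponent $2/3$.

For equal constants and no constraint, see Fang et al. (2018) for a lower bound under mean-square smoothness, and Wu et al. (2026) and the references there for individual smoothness. Our lower bound builds on the signed chain of Carmon et al. (2020) and on the random rotations of Woodworth and Srebro (2016).

## 2. The Landing Field with an Estimated Gradient and its Merit Function

We work in the safe region $\mathcal S=\{X:\|\Delta(X)\|\le\frac12\}$. It is contained in the convex set $\mathcal B=\{X:\|X\|_2^2\le\frac32\}$. The following assumption is in force throughout.

**Assumption 1.** On $\mathcal B$, each $f_i$ is $L_i$-smooth, $f$ is $L$-smooth, and $\|\nabla f\|\le G$. These constants are positive.

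Fix $\lambda>0$. For an estimate $V$ of $\nabla f(X)$, let $\hat V$ be its projection on the Frobenius ball of radius $G$, and define

$$F(X,V)=\operatorname{skew}(\hat VX^\top)X+\lambda X\Delta(X).$$

For $V=\nabla f(X)$ this is the landing field. All our algorithms start at some $X_0\in\mathcal S$ and iterate

$$X_{k+1}=X_k-\eta_kF(X_k,V_k).\tag{2}$$

Proofs are collected in the appendix.

### 2.1 A Safe Step Size

Let

$$\eta^*=\min\Big\{\frac1{3L+12G+6\lambda},\ \frac{\lambda}{6G^2}\Big\}.$$

This quantity depends on $f$ but not on how $f$ is split into components. The next lemma adapts the step-size safeguard of Ablin et al. (2024).

**Lemma 1.** *Let $X\in\mathcal S$, $V\in\mathbb R^{n\times p}$, $0<\eta\le\eta^*$ and $X^+=X-\eta F(X,V)$. Then $X^+\in\mathcal S$ and*

$$\|\Delta(X^+)\|\le(1-\eta\lambda)\|\Delta(X)\|+\|X^+-X\|^2.$$

### 2.2 A Merit Function

Define the merit function and the residual

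$$\mathcal L(X)=f(X)+(2G+\lambda)\|\Delta(X)\|,\qquad \mathcal E(X)=\|\operatorname{grad}f(X)\|^2+\lambda^2\|\Delta(X)\|.$$

We call $X\in\mathcal S$ an *$\epsilon$-critical point* if $\mathcal E(X)\le\epsilon^2$. The residual contains $\|\Delta\|$ itself, whereas the bounds of Ablin et al. (2024) control $\|\Delta\|^2$.

**Proposition 2.** *We have $\mathcal L\ge f^*$ on $\mathcal S$. In the setting of Lemma 1,*

$$\mathcal L(X^+)\le\mathcal L(X)-\frac\eta3\mathcal E(X)-\frac1{6\eta}\|X^+-X\|^2+\frac{3\eta}4\|V-\nabla f(X)\|^2.\tag{3}$$

From now on, $D>0$ is an upper bound on $\mathcal L(X_0)-f^*$. When $X_0\in\mathrm{St}(p,n)$, this difference is $f(X_0)-f^*$. In a run with horizon $K$, the output is $X_R$, where $R$ is drawn independently and uniformly from $\{0,\dots,K-1\}$.

Two of our algorithms cap the length of a step at $\eta\epsilon$ by taking

$$\eta_k=\frac{\eta\epsilon}{\max\{\epsilon,\|F(X_k,V_k)\|\}}.\tag{4}$$

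**Lemma 3.** *Use the steps (4) with $0<\eta\le\eta^*$ and $K\ge60D/(\eta\epsilon^2)$. If*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|V_k-\nabla f(X_k)\|^2\le\frac{2\epsilon^2}{45},$$

*then $X_R$ is $\epsilon$-critical with probability at least $7/10$.*

### 2.3 A Potential for the Estimation Error

The error $V_k-\nabla f(X_k)$ will be a sum of terms $e_1,\dots,e_N$, each decaying in expectation at its own rate $q_i$. With unequal rates, the sum satisfies no closed recursion, and the triangle inequality loses the cancellation between its terms. We therefore track the total squared error that the current terms would produce if no further noise were added:

$$W(e)=\sum_{t\ge0}\Big\|\sum_i(1-q_i)^te_i\Big\|^2.$$

**Lemma 4.** *Let $q_i\in(0,1]$ and $e_i^+=(1-q_i)e_i+\zeta_i$, where the $e_i$ are fixed and the $\zeta_i$ are independent, centered and square integrable. Then*

$$\mathbb EW(e^+)\le W(e)-\Big\|\sum_ie_i\Big\|^2+\sum_i\frac{\mathbb E\|\zeta_i\|^2}{q_i}.$$

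## 3. Landing Algorithms with Component-Wise Memory, and their Complexity

### 3.1 Extrapolated Memory: the Base Algorithm

Like SAGA (Defazio et al., 2014), the algorithm stores one matrix per component, starting from $\Phi_0^i=\nabla f_i(X_0)$. It takes the step (2) with $\eta_k=\eta$ and $V_k=\frac1N\sum_i\Phi_k^i$. It then selects each index $i$ independently with probability $q_i$ and sets

$$\Phi_{k+1}^i=\begin{cases}\nabla f_i(X_k)+\dfrac{\nabla f_i(X_{k+1})-\nabla f_i(X_k)}{q_i}&\text{if $i$ is selected,}\\[2mm]\Phi_k^i&\text{otherwise.}\end{cases}\tag{5}$$

An entry stays in memory for $1/q_i$ iterations on average, and (5) extrapolates the gradient over that time. No full pass is scheduled after the first one.

The analysis uses the following weighted condition.

**Assumption 2.** There are positive weights $w_i$ with $\sum_iw_i=1$ and a constant $M>0$ such that, for all $X,Y\in\mathcal B$,

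$$\sum_{i=1}^N\frac{\|\nabla f_i(X)-\nabla f_i(Y)\|^2}{N^2w_i^2}\le M^2\|X-Y\|^2.\tag{6}$$

This is no restriction. Under Assumption 1, it always holds with

$$w_i=\frac{L_i^{2/3}}{\sum_jL_j^{2/3}},\qquad M=\frac1N\Big(\sum_iL_i^{2/3}\Big)^{3/2}=\sqrt N\,\bar L_{2/3}.\tag{7}$$

These weights minimize $\sum_iL_i^2/w_i^2$, which is where the exponent $2/3$ comes from.

**Proposition 5 (Main result).** *Let Assumption 2 hold, let $0<\eta\le\eta^*$, and take $q_i=\min\{1,8\eta Mw_i\}$. Then, for every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|\operatorname{grad}f(X_k)\|^2+\lambda^2\|X_k^\top X_k-I_p\|\Big]\le\frac{3D}{\eta K}.$$

*For $K=\lceil3D/(\eta\epsilon^2)\rceil$, we have $\mathbb E\,\mathcal E(X_R)\le\epsilon^2$, and the expected number of component gradients is at most $N+48MD/\epsilon^2$. With the choice (7), this bound is*

$$N+48\,\frac{\sqrt N\,\bar L_{2/3}\,D}{\epsilon^2}.$$

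**Sample complexity.** The bounds for importance sampling with a distribution $u$ have the factor $\sqrt NL_u$, where $L_u$ is the best constant in

$$\sum_i\frac{\|\nabla f_i(X)-\nabla f_i(Y)\|^2}{N^2u_i}\le L_u^2\|X-Y\|^2.$$

The weights $w_i=\frac12(u_i+1/N)$ satisfy $w_i^2\ge u_i/N$, so (6) holds with $M=\sqrt NL_u$. Up to a numerical constant, Proposition 5 is therefore at least as good as each of these bounds, including the mean-square bound for uniform sampling.

It can be much better. Suppose that $L_i$ is proportional to $i^{-\alpha}$. For $1<\alpha<3/2$, the factor $\sqrt N\bar L_1$ drops to $O(N^{3/2-\alpha}\bar L_1)$. For $\alpha>3/2$, the total cost is

$$O\big(N+\bar L_1D\epsilon^{-2}\big).$$

After one pass, the whole sum then costs as many gradients as a single $\bar L_1$-smooth function. In PCA or ICA, $\alpha=2$ corresponds to data norms that decay like the quantiles of a Cauchy tail.

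The geometry enters the proof only through (3). That inequality also holds for the unconstrained step $X^+=X-\eta V$, with $\mathcal L=f$, $\mathcal E=\|\nabla f\|^2$ and $\eta\le1/(3L)$. Proposition 5 thus holds for globally smooth unconstrained sums as well, where it is also new to our knowledge.

### 3.2 Adaptive Sampling: Learning the Weights

The best weights in (6) may be unknown, and they may be better than (7). Let $M_\star$ be the infimum of $M$ over all pairs $(w,M)$ satisfying Assumption 2. In particular, $M_\star\le\sqrt N\bar L_{2/3}$. The following algorithm competes with $M_\star$ without being given $w$, $M$ or the $L_i$.

Fix $K$, and set $\nu=\lceil\log_2N\rceil$ and $\beta=K\epsilon^2/(540(\nu+1))$. Start with $q_i=2^{-\nu}$ and with counters $Z_i=0$. Run the base algorithm with the capped steps (4), and do the following after each update (5).

1. For each selected $i$ with $q_i<1$, add $\|\nabla f_i(X_{k+1})-\nabla f_i(X_k)\|^2/(N^2q_i^3)$ to $Z_i$.
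2. While some $i$ has $Z_i>\beta q_i/\sum_jq_j$, double $q_i$ and reset $Z_i$ to $0$.
3. If any probability has changed, set $\Phi^i_{k+1}=\nabla f_i(X_{k+1})$ for all $i$.

**Proposition 6.** *Let $0<\eta\le\eta^*$ and $K\ge\max\{60D/(\eta\epsilon^2),\ 5400\,\eta^2N\sum_iL_i^2\}$. Then $X_R$ is $\epsilon$-critical with probability at least $7/10$. The expected number of component gradients is at most*

$$N+\nu N^2+K\big(4+400\,\eta M_\star\sqrt{\nu+1}\big).$$

**Sample complexity.** For small enough $\epsilon$, the choice $K=\lceil60D/(\eta\epsilon^2)\rceil$ meets both conditions, and the cost is $O\big((\eta^{-1}+M_\star\sqrt{\log 2N})D\epsilon^{-2}\big)$. The second condition on $K$ and the term $\nu N^2$ can be large, so this is a guarantee for high accuracy.

### 3.3 Fading Memory: Very Large Sums

Landing SGD is meant for sums so large that even one pass is too expensive. Component-dependent rates help there too. Assume that $\|\nabla f_i\|\le G_i$ on $\mathcal B$, with $G_i>0$, and put

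$$\bar G=\frac1N\sum_iG_i,\qquad J=\frac1N\sum_i\sqrt{G_iL_i}.$$

Let $\theta_i$ be the smallest integer power of two that is at least $\min\{1,\eta\epsilon L_i/G_i\}$, and let

$$r_i=\min\Big\{1,\frac{45\,\bar GG_i}{N\epsilon^2}\Big\},\qquad q_i=\min\Big\{1,\frac{360\,\eta J\sqrt{G_iL_i}}{N\epsilon}\Big\}.$$

Take independent Bernoulli variables $B_0^i$ of mean $r_i$ and $B_k^i$, $k\ge1$, of mean $q_i$. We use the capped steps (4) and $V_k=\frac1N\sum_i\Phi_k^i$, where $\Phi_0^i=B_0^i\nabla f_i(X_0)/r_i$ and

$$\Phi_{k+1}^i=(1-\theta_i)\Phi_k^i+\frac{B_{k+1}^i}{q_i}\Big(\nabla f_i(X_{k+1})-(1-\theta_i)\nabla f_i(X_k)\Big).\tag{8}$$

This is the recursion of Cutkosky and Orabona (2019) with one momentum parameter per component. Entries that share a value of $\theta_i$ can be stored as a single sum.

**Proposition 7.** *Let $0<\eta\le\eta^*$ and $K=\lceil60D/(\eta\epsilon^2)\rceil$. Then $X_R$ is $\epsilon$-critical with probability at least $7/10$. The expected number of component gradients is at most a numerical constant times*

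$$\frac{\bar G^2}{\epsilon^2}+\frac{J^2D}{\epsilon^3}.$$

**Sample complexity.** Landing SGD needs $O(\epsilon^{-4})$ gradients. The exponent $3$ is the usual one for recursive estimators, and the new feature is the factor $J^2$. By the Cauchy–Schwarz inequality, $J^2\le\bar G\bar L_1$. For ICA with the $\log\cosh$ loss, $G_i=\sqrt p\,\|a_i\|$, so $J$ involves only the empirical moment of order $3/2$ of the data. We make no optimality claim for this proposition.

### 3.4 Comparison to Arbitrary Algorithms

Consider any randomized algorithm that repeatedly chooses an index $i$ and a point $X\in\mathbb R^{n\times p}$, on or off the manifold, and receives $f_i(X)$ and $\nabla f_i(X)$. It *succeeds* if it outputs a point $X\in\mathcal S$ with $\|\operatorname{grad}f(X)\|\le\epsilon$.

**Proposition 8.** *There is a numerical constant $c>0$ with the following property. Consider one of two classes of sums:*

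*(a) those satisfying (6) for given $w$ and $M$, in which case let $\Gamma=M$;*

*(b) those in which $f_i$ is $L_i$-smooth, for given $L_1\ge\dots\ge L_N>0$, in which case let $\Gamma=\frac1N\sum_i\sqrt i\,L_i$.*

*There are $D_0,c_0>0$, depending only on the given constants, such that the following holds for all $0<D\le D_0$, all $0<\epsilon^2\le c_0D$, all $p\ge1$ and all large enough $n$. For every algorithm making at most $c\,\Gamma D/\epsilon^2$ calls, the class contains a sum with $\sup f-\inf f\le D$ on which the algorithm succeeds with probability at most $1/10$.*

By Markov's inequality, Proposition 5 gives success probability $1/2$ within a fixed budget of $O(N+MD/\epsilon^2)$ calls. Case (a) therefore shows that the term $MD/\epsilon^2$ is optimal for every choice of weights. In case (b), Hölder's inequality applied to $L_i^{2/3}=(\sqrt i\,L_i)^{2/3}\,i^{-1/3}$ gives

$$\sqrt N\,\bar L_{2/3}\le\sqrt{1+\ln N}\ \Gamma.$$

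So the choice (7) is optimal within $O(\sqrt{1+\ln N})$ for every list of constants. For $L_i\propto i^{-\alpha}$ with $\alpha\ne3/2$, the two bounds agree up to a constant that depends on $\alpha$.

Some restriction on $D$ is unavoidable on a bounded manifold. Indeed, after one pass, a minimizer over $\mathrm{St}(p,n)$ of the linearization of $f$ at a feasible point has gap at most $4Lp$.

### 3.5 Computational Cost

**Time.** The field $F$ takes four matrix products, as in the original landing method, and $V_k$ is updated in $O(np)$ operations per selected index. With $\lambda=G$ and $\eta=\eta^*$, Proposition 5 uses $O(1+(L+G)D\epsilon^{-2})$ field evaluations. Landing SAGA evaluates the field once for every sample.

**Memory.** The table holds $N$ matrices, as in SAGA. This can be reduced to $O(\log 2N)$ matrices. Round $\frac12(w_i+1/N)$ down to a power of two, use these weights with $4M$ in place of $M$, and group the indices of equal weight. For a group $I$ with probability $q$, store only an estimate of $\sum_{i\in I}\nabla f_i$. With probability $q$, recompute it exactly. Otherwise, add $(\nabla f_i(X_{k+1})-\nabla f_i(X_k))/q$ for each selected $i\in I$. All draws are independent. Proposition 5 then holds with $288$ in place of $48$ (Appendix A.5).

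## Conclusion

Giving each component its own refresh rate lowers the sample complexity of finite-sum optimization under orthogonality constraints to $O(N+\sqrt N\bar L_{2/3}D\epsilon^{-2})$, without retractions and with the step size of a full-gradient method. The leading term is optimal under the weighted condition (6). Two questions remain open: the factor $\sqrt{\log N}$ between the bounds for a prescribed list $L_1,\dots,L_N$, and the smallest overhead needed to learn the weights.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Write $F=F(X,V)$, $\Delta=\Delta(X)$, $\delta=\|\Delta\|$ and $\hat A=\operatorname{skew}(\hat VX^\top)$. The eigenvalues of $X^\top X$ lie in $[\frac12,\frac32]$. Since $\hat A$ is skew-symmetric, $\langle\hat AX,X\Delta\rangle=\langle\hat A,X\Delta X^\top\rangle=0$. Using $\delta\le\frac12$, we get

$$\|F\|^2=\|\hat AX\|^2+\lambda^2\|X\Delta\|^2\le\|\hat AX\|^2+\tfrac34\lambda^2\delta\le\tfrac94G^2+\tfrac38\lambda^2.\tag{9}$$

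Skew-symmetry also gives $X^\top F+F^\top X=2\lambda X^\top X\Delta$, so

$$\Delta(X^+)=(I_p-2\eta\lambda X^\top X)\Delta+\eta^2F^\top F.$$

As $3\eta\lambda\le1$, the first factor has operator norm at most $1-\eta\lambda$. This proves the inequality. By (9) and the definition of $\eta^*$, we have $\eta\|F\|^2\le\frac38\lambda+\frac18\lambda=\frac12\lambda$. Hence $\|\Delta(X^+)\|\le\frac12(1-\eta\lambda)+\frac12\eta\lambda=\frac12$. ∎

### A.2 Proof of Proposition 2

Keep the notation above, and let $Y\in\mathrm{St}(p,n)$ be the polar factor of $X$. Each singular value $\sigma$ of $X$ satisfies $|\sigma-1|\le|\sigma^2-1|$, so $\|X-Y\|\le\delta$. Thus $f(X)\ge f(Y)-G\delta$, and $\mathcal L(X)\ge f^*$.

Let $A=\operatorname{skew}(\nabla f(X)X^\top)$. The projection does not increase the distance to $\nabla f(X)$, and $\|X\|_2^2\le\frac32$. Therefore

$$\begin{aligned}\langle\nabla f(X),\hat AX\rangle=\langle A,\hat A\rangle&=\tfrac12\big(\|A\|^2+\|\hat A\|^2-\|A-\hat A\|^2\big)\\&\ge\tfrac13\|\operatorname{grad}f(X)\|^2+\tfrac13\|\hat AX\|^2-\tfrac34\|V-\nabla f(X)\|^2.\end{aligned}$$

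By (9), $\frac13\|\hat AX\|^2\ge\frac13\|F\|^2-\frac14\lambda^2\delta$. Also $|\langle\nabla f(X),X\Delta\rangle|\le2G\delta$. The segment $[X,X^+]$ lies in $\mathcal B$, so smoothness gives

$$f(X^+)\le f(X)-\tfrac\eta3\|\operatorname{grad}f(X)\|^2-\big(\tfrac\eta3-\tfrac{L\eta^2}2\big)\|F\|^2+\eta\lambda\big(2G+\tfrac\lambda4\big)\delta+\tfrac{3\eta}4\|V-\nabla f(X)\|^2.$$

Add $2G+\lambda$ times the inequality of Lemma 1. In the resulting bound on $\mathcal L(X^+)-\mathcal L(X)$, the coefficient of $\delta$ is $-\frac34\eta\lambda^2\le-\frac13\eta\lambda^2$. The coefficient of $\|F\|^2$ is $-\frac\eta3+\eta^2(\frac L2+2G+\lambda)\le-\frac\eta6$. This is (3). ∎

### A.3 Proof of Lemma 3

Let $F_k=F(X_k,V_k)$. If $\|F_k\|>\epsilon$, then $\eta_k\|F_k\|^2\ge\eta\epsilon^2$. Otherwise $\eta_k=\eta$. In both cases,

$$\frac{\eta_k}3\mathcal E(X_k)+\frac{\eta_k}6\|F_k\|^2\ge\frac{\eta\epsilon^2}6\,\mathbf 1\{\mathcal E(X_k)>\epsilon^2\}.$$

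Sum (3), with step $\eta_k\le\eta$, over $k<K$ and take expectations. We obtain

$$\mathbb P\big(\mathcal E(X_R)>\epsilon^2\big)\le\frac6{\eta\epsilon^2K}\Big(D+\frac{3\eta}4\cdot\frac{2K\epsilon^2}{45}\Big)\le\frac1{10}+\frac15.\qquad∎$$

### A.4 Proof of Lemma 4

For each $t\ge0$, independence and centering give

$$\mathbb E\Big\|\sum_i(1-q_i)^te_i^+\Big\|^2=\Big\|\sum_i(1-q_i)^{t+1}e_i\Big\|^2+\sum_i(1-q_i)^{2t}\,\mathbb E\|\zeta_i\|^2.$$

Sum over $t$ and use $\sum_{t\ge0}(1-q_i)^{2t}\le1/q_i$. ∎

### A.5 Proof of Proposition 5

Put

$$e_k^i=\frac{\Phi_k^i-\nabla f_i(X_k)}N,\qquad d_k^i=\frac{\nabla f_i(X_{k+1})-\nabla f_i(X_k)}N,$$

so that $V_k-\nabla f(X_k)=\sum_ie_k^i$. Let $\mathbb E_k$ denote expectation conditional on everything before the selection in (5). The point $X_{k+1}$, and hence $d_k^i$, is fixed under this conditioning.

**One entry of the memory.** Let $B^i$ indicate that $i$ is selected. By (5),

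$$e_{k+1}^i=e_k^i-d_k^i+B^i\Big(\frac{d_k^i}{q_i}-e_k^i\Big)=(1-q_i)e_k^i+\zeta^i,\qquad\zeta^i=(B^i-q_i)\Big(\frac{d_k^i}{q_i}-e_k^i\Big).$$

The $\zeta^i$ are conditionally independent and centered. From $\|x-y\|^2\le3\|x\|^2+\frac32\|y\|^2$ we get

$$\mathbb E_k\|\zeta^i\|^2\le(1-q_i)\Big(\frac{3q_i}2\|e_k^i\|^2+\frac3{q_i}\|d_k^i\|^2\Big).\tag{10}$$

Since $(1-q)^2+\frac32q(1-q)\le1-\frac q2$, it follows that

$$\mathbb E_k\|e_{k+1}^i\|^2\le\Big(1-\frac{q_i}2\Big)\|e_k^i\|^2+\frac{3(1-q_i)}{q_i}\|d_k^i\|^2.\tag{11}$$

**The total error.** Define $\mathcal W_k=W(e_k)+3\sum_i\|e_k^i\|^2/q_i$. It is nonnegative, and $\mathcal W_0=0$. Apply Lemma 4 with (10), and add $3/q_i$ times (11) for each $i$. The terms $\frac32\|e_k^i\|^2$ cancel, which leaves

$$\mathbb E_k\mathcal W_{k+1}\le\mathcal W_k-\|V_k-\nabla f(X_k)\|^2+12\sum_{i:\,q_i<1}\frac{\|d_k^i\|^2}{q_i^2}.\tag{12}$$

**Combination with the merit function.** If $q_i<1$, then $q_i=8\eta Mw_i$. By (6), the last term of (12) is at most $\frac3{16\eta^2}\|X_{k+1}-X_k\|^2$. Add $\frac{3\eta}4$ times (12) to (3). Since $\frac9{64}\le\frac16$,

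$$\mathbb E_k\Big[\mathcal L(X_{k+1})+\frac{3\eta}4\mathcal W_{k+1}\Big]\le\mathcal L(X_k)+\frac{3\eta}4\mathcal W_k-\frac\eta3\mathcal E(X_k).$$

Summing and using $\mathcal L\ge f^*$ proves the rate.

Computing $X_0,\dots,X_{K-1}$ takes the initial pass and at most $K-1$ updates. Each update uses at most $2\sum_iq_i\le16\eta M$ gradients in expectation. As $K-1\le3D/(\eta\epsilon^2)$, the total is at most $N+48MD/\epsilon^2$. ∎

**The version with small memory.** The rounded weights exceed $\max\{w_i/4,1/(4N)\}$ and have sum at most $1$. They take at most $\log_2N+3$ values and satisfy (6) with $4M$.

Consider a group $I$ with probability $q$, and let $e$ be its error divided by $N$. The next error is $0$ with probability $q$. Otherwise it is $e+\xi$, where $\xi=\sum_{i\in I}(B^i/q-1)d_k^i$. It therefore equals $(1-q)e+\zeta$, where $\zeta$ is centered and

$$\mathbb E_k\|\zeta\|^2=q(1-q)\|e\|^2+\frac{(1-q)^2}q\sum_{i\in I}\|d_k^i\|^2.$$

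So (10) holds for the group, with $\|d_k^i\|^2$ replaced by its sum over $I$, and the rest of the proof applies to groups. An update uses at most $3\sum_iq_i\le96\eta M$ gradients in expectation, which gives the constant $288$.

### A.6 Proof of Proposition 6

We use the notation of A.5 and consider $K$ updates. Let $b=\sum_iq_i$. This quantity is nondecreasing, starts at $N2^{-\nu}\le1$, and never exceeds $N$. Once $q_i=1$, the counter $Z_i$ stays at zero, so each probability is doubled at most $\nu$ times. It is doubled at most once per iteration. At the end of each iteration, $Z_i\le\beta q_i/b$ for all $i$.

**Control of the error.** Define $\mathcal W_k$ with the current probabilities. Whenever these change, the memory is made exact and $\mathcal W_{k+1}$ becomes zero. Thus (12) still holds. The last sum in (12) is the conditional expectation of the amount added to the counters at iteration $k$. If $\Sigma$ is the total amount ever added, then

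$$\sum_{k<K}\mathbb E\|V_k-\nabla f(X_k)\|^2\le12\,\mathbb E\Sigma.$$

Consider an iteration that starts with probabilities $q_i$ of sum $b$, doubles those in a set $I$, and ends with sum $b'\le2b$. Since $\|d_k^i\|\le L_i\eta\epsilon/N$, the amount erased from the counters is at most

$$\sum_{i\in I}\Big(\frac{\beta q_i}b+\frac{L_i^2\eta^2\epsilon^2}{N^2q_i^3}\Big).$$

We have $\sum_{i\in I}q_i/b=b'/b-1\le\log_2(b'/b)$, and these logarithms sum to at most $\nu$ over the run. For each $i$, the values of $q_i^{-3}$ at its doublings sum to at most $\frac87\,8^\nu\le10N^3$. The amount left in the counters at the end is at most $\beta$. Hence

$$12\,\Sigma\le12\beta(\nu+1)+120\,\eta^2\epsilon^2N\sum_iL_i^2\le\frac{K\epsilon^2}{45}+\frac{K\epsilon^2}{45},$$

and Lemma 3 gives the first claim.

**Control of the cost.** Let $Q_i$ be the sum of $\|d_k^i\|^2/q_i$ over the iterations that select $i$, where $q_i$ is the probability used at that iteration. Let $\bar q_i$ be the final probabilities and $\bar b$ their sum. When a probability is doubled from the value $q$, we have

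$$Q_i/q^2\ge Z_i>\beta q/\bar b.$$

Applying this to the last doubling, if there is one, gives $\bar q_i\le2^{-\nu}+2(\bar bQ_i/\beta)^{1/3}$.

Let $(w,M)$ satisfy Assumption 2, and set $Q=\sum_iQ_i/w_i^2$. Hölder's inequality gives $\sum_iQ_i^{1/3}\le Q^{1/3}$. So $\bar b\le1+2(\bar bQ/\beta)^{1/3}$, which implies

$$\bar b\le\max\{2,\ 8\sqrt{Q/\beta}\}.$$

By (6), $\mathbb EQ=\mathbb E\sum_{k<K}\sum_i\|d_k^i\|^2/w_i^2\le KM^2\eta^2\epsilon^2$. Jensen's inequality and the infimum over $(w,M)$ give

$$\mathbb E\bar b\le2+8\sqrt{540(\nu+1)}\,\eta M_\star\le2+200\sqrt{\nu+1}\,\eta M_\star.$$

The updates (5) use at most $2K\,\mathbb E\bar b$ gradients in expectation. The memory is computed exactly at most $1+\nu N$ times. ∎

### A.7 Proof of Proposition 7

Define $e_k^i$ as in A.5. By (8), $e_{k+1}^i=(1-\theta_i)e_k^i+\zeta_k^i$, where

$$\zeta_k^i=\frac1N\Big(\frac{B_{k+1}^i}{q_i}-1\Big)\Big(\theta_i\nabla f_i(X_{k+1})+(1-\theta_i)\big(\nabla f_i(X_{k+1})-\nabla f_i(X_k)\big)\Big).$$

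The last factor has norm at most $2\theta_iG_i$. This is clear if $\theta_i=1$, and otherwise it follows from $L_i\eta\epsilon\le\theta_iG_i$. Since $\theta_i\le2\eta\epsilon L_i/G_i$,

$$\frac{\mathbb E\|\zeta_k^i\|^2}{\theta_i}\le\frac{1-q_i}{q_i}\cdot\frac{8\eta\epsilon G_iL_i}{N^2}\le\frac{\epsilon^2}{45}\cdot\frac{\sqrt{G_iL_i}}{NJ}.$$

Similarly,

$$\mathbb E\|e_0^i\|^2\le\frac{1-r_i}{r_i}\cdot\frac{G_i^2}{N^2}\le\frac{\epsilon^2}{45}\cdot\frac{G_i}{N\bar G}.$$

The variables $e_0^i$ and $\zeta_t^i$ are pairwise orthogonal in $L^2$. Indeed, they are centered given the past, and conditionally independent at equal times. The error $\sum_ie_k^i$ is a linear combination of them whose coefficients are the deterministic powers of $1-\theta_i$. Therefore

$$\mathbb E\|V_k-\nabla f(X_k)\|^2\le\sum_i\Big(\mathbb E\|e_0^i\|^2+\sup_t\frac{\mathbb E\|\zeta_t^i\|^2}{\theta_i}\Big)\le\frac{2\epsilon^2}{45},$$

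and Lemma 3 applies. The expected number of gradients is at most

$$\sum_ir_i+2(K-1)\sum_iq_i\le\frac{45\,\bar G^2}{\epsilon^2}+\frac{43200\,J^2D}{\epsilon^3}.\qquad∎$$

### A.8 Proof of Proposition 8

We first build a hard sum of $m$ equally smooth functions. We then place several such sums in random orthogonal subspaces. The letter $C$ denotes numerical constants.

**Step 1: one chain.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth, odd, nondecreasing function $\phi$ that is the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $|\phi|\le2$.

Let $m\ge1$ and $T\ge2$. A vector $z=(z_{t,i})$ consists of $T$ blocks of $m$ coordinates. Define

$$P_t^\pm=\frac1m\sum_{i=1}^m\psi(\pm z_{t,i}),\qquad A_1^+=1,\quad A_1^-=0,\qquad A_{t+1}^\pm=\psi(3P_t^\pm),\qquad A_t=A_t^++A_t^-,$$

and

$$H=\sum_{t=1}^T\sum_{i=1}^m\Big[A_t^-\big(2-\phi(z_{t,i})\big)-A_t^+\big(2+\phi(z_{t,i})\big)\Big],$$

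$$R_i=-\sum_{t=1}^TA_t\sqrt m\,\phi\Big(\frac{z_{t,i}}{\sqrt m}\Big),\qquad H_i=R_i+\frac1m\Big(H-\sum_{l=1}^mR_l\Big).$$

Then $\sum_iH_i=H$. We record three properties.

*(P1) We have $|H|\le4mT$, $\|\nabla H_i\|\le C\sqrt T$ and $\|\nabla^2H_i\|_2\le C/\sqrt m$.*

The first bound is immediate. The function $A_t^\pm$ depends only on block $t-1$, and its value, gradient and Hessian have norms at most $1$, $C/\sqrt m$ and $C/m$. In $H$, it multiplies a function of block $t$ for which these three norms are at most $Cm$, $C\sqrt m$ and $C$. In $R_i$, it multiplies one for which they are at most $C\sqrt m$, $C$ and $C/\sqrt m$. Each block occurs for at most two values of $t$. The product rule therefore gives

$$\|\nabla H\|\le C\sqrt{mT},\quad\|\nabla^2H\|_2\le C,\quad\|\nabla R_i\|\le C\sqrt T,\quad\|\nabla^2R_i\|_2\le C/\sqrt m,$$

and (P1) follows.

*(P2) If $|z_{T,i}|<\frac12$ for all $i$, then some block $t$ has at least $m/3$ coordinates with $|z_{t,i}|<1$ and $\partial H/\partial z_{t,i}\le-1$.*

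Let $t$ be the first block with $P_t^+<\frac13$ and $P_t^-<\frac13$. It exists because $P_T^\pm=0$. Then $A_t\ge1$, and fewer than $2m/3$ coordinates of the block have $|z_{t,i}|\ge1$. For each remaining coordinate, the terms of $H$ with index $t$ have derivative $-A_t\le-1$. The terms with index $t+1$ have nonpositive derivative, because $A_{t+1}^+$ is nondecreasing, $A_{t+1}^-$ is nonincreasing, and $2\pm\phi\ge0$.

Given a set $S$ of coordinates, call block $t$ *open* if $t=1$ or if $S$ contains more than $m/6$ coordinates of block $t-1$.

*(P3) On the region where all coordinates outside $S$ have absolute value less than $\frac12$, the function $H_i$ depends only on the coordinates in $S\cup\{(t,i):t\text{ is open}\}$.*

On this region, $A_t^\pm$ depends only on coordinates in $S$, and it vanishes unless $t$ is open. This proves the claim for $R_i$. Moreover,

$$H-\sum_lR_l=\sum_t\Big[2m(A_t^--A_t^+)-A_t\sum_l\Big(\phi(z_{t,l})-\sqrt m\,\phi(z_{t,l}/\sqrt m)\Big)\Big].$$

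The innermost difference vanishes when $|z_{t,l}|\le1$, so this function depends only on coordinates in $S$.

Now start with $S=\emptyset$. At each call to $H_i$, add to $S$ the coordinates $(t,i)$ of the blocks that were open before the call. We call the elements of $S$ *revealed*. A block receives coordinates only once it is open, and then at most one per call. Opening the last block thus takes more than $(T-1)m/6\ge mT/12$ calls.

**Step 2: several chains.** In case (a), order the indices so that $w_1\ge\dots\ge w_N$. Let $I_0=\{1\}$ and $I_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le\lfloor\log_2N\rfloor$. Put $m_j=|I_j|\ge2^{j-1}$ and

$$\kappa_j=\frac{Mw_{2^j}}{\sqrt{m_j}}\ \text{ in case (a)},\qquad\kappa_j=\frac{L_{2^j}}N\ \text{ in case (b)},\qquad a_j=m_j^{3/2}\kappa_j,\qquad a=\sum_ja_j.$$

By monotonicity, the sum over $2^j\le i<2^{j+1}$ of $Mw_i$ in case (a), or of $\sqrt i\,L_i/N$ in case (b), is at most $4a_j$. Hence $a\ge\Gamma/4$.

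For a numerical constant $c_1>0$, define $\gamma_j=c_1\sqrt{m_j}\,\kappa_j$, and define $s_j>0$ and $T_j$ by

$$\gamma_j^2s_j^2m_j=600\,\epsilon^2\,\frac{a_j}a,\qquad T_j=\Big\lfloor\frac{\gamma_jD}{4800\,\epsilon^2}\Big\rfloor.$$

Choose $c_0$ so that $\epsilon^2\le c_0D$ implies $T_j\ge2$ for all $j$. These definitions give

$$\sum_j8\gamma_js_j^2m_jT_j\le D,\qquad\frac{m_jT_j}{12}\ge c_2\,\frac{a_jD}{\epsilon^2},\qquad\text{where } c_2=\frac{c_1}{115200}.\tag{13}$$

Let $\chi(x)=\varphi(\|x\|)\,x/\|x\|$, where $\varphi$ is smooth, $0\le\varphi'\le1$, $\varphi(r)=r$ on $[0,2]$, and $\varphi$ is constant on $[3,\infty)$. Then $\|\chi\|\le3$, $\chi$ is $1$-Lipschitz, and its derivative is $C$-Lipschitz.

Let $U=[U_0\ U_1\ \cdots]$ be a uniformly random matrix with orthonormal columns, where $U_j$ has size $n\times m_jT_j$. Let $H_i^{(j)}$, $i\in I_j$, be the functions of Step 1 with parameters $(m_j,T_j)$. Writing $x$ for the first column of $X$, set

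$$f_i(X)=N\gamma_js_j^2\,H_i^{(j)}\Big(\frac{U_j^\top\chi(x)}{s_j}\Big)\qquad(i\in I_j),$$

and set $f_i=0$ for the remaining indices.

**Step 3: the sum belongs to the class.** By (P1) and (13), $\sup f-\inf f\le D$. Let $C_*$ denote constants that depend only on the $m_j$ and $\kappa_j$. By (P1) and (13) again, the gradient of $f_i/N$ with respect to $\chi(x)$ has norm at most $C\gamma_js_j\sqrt{T_j}\le C_*\sqrt D$. In particular, $\|\nabla f\|\le C_*\sqrt D$.

Choose $c_1$ so that $c_1\sqrt m\,\|\nabla^2H_i\|_2\le\frac12$ in (P1). For $i\in I_j$, with $y$ the first column of $Y$, the chain rule gives

$$\frac{\|\nabla f_i(X)-\nabla f_i(Y)\|}N\le\frac{\kappa_j}2\big\|U_j^\top(\chi(x)-\chi(y))\big\|+C_*\sqrt D\,\|x-y\|.$$

We have $\sum_j\|U_j^\top(\chi(x)-\chi(y))\|^2\le\|x-y\|^2$. If $D_0$ is small enough, it follows that $f_i$ is $N\kappa_j$-smooth and, by Minkowski's inequality, that

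$$\sum_j\sum_{i\in I_j}\frac{\|\nabla f_i(X)-\nabla f_i(Y)\|^2}{N^2m_j\kappa_j^2}\le\|X-Y\|^2.$$

In case (a), $m_j\kappa_j^2\le M^2w_i^2$ for $i\in I_j$, so (6) holds. In case (b), $N\kappa_j\le L_i$.

**Step 4: unrevealed coordinates stay small.** Suppose that the algorithm makes at most $B=c_2aD/(2\epsilon^2)$ calls, and fix its random seed. Consider a simulated run. At each call to an index of $I_j$, update the revealed set of chain $j$ as in Step 1. Then answer with the value and gradient of the function obtained from $f_i$ by replacing every unrevealed coordinate with zero.

In this run, each query and the output are functions of the columns of $U$ revealed earlier. So is the choice of the columns revealed next. Conditionally on the revealed columns, each unrevealed column $u$ is therefore uniform on the unit sphere of their orthogonal complement. Let $d=\sum_jm_jT_j$ and $s=\min_js_j$. For the first column $x$ of a query or of the output, Chebyshev's inequality gives

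$$\mathbb P\big(|u^\top\chi(x)|\ge s/2\big)\le\frac{36}{s^2(n-d)}.$$

Take $n$ so large that $d(B+1)$ times this bound is at most $1/10$. With probability at least $9/10$, every coordinate not yet revealed then has absolute value less than $\frac12$, at each query and at the output. On this event, (P3) shows that the simulated and true functions agree near each query. The two runs therefore coincide.

**Step 5: the output is not critical.** Work on this event, and suppose that the output $X$ lies in $\mathcal S$. Then $\frac12\le\|x\|^2\le\frac32$, so $\chi$ is the identity near $x$. Only the first column of $\nabla f(X)$ is nonzero; call it $v$.

Call chain $j$ *unfinished* if it received at most $m_jT_j/12$ calls. By (13) and the value of $B$, the unfinished chains satisfy $\sum a_j\ge a/2$. Their last blocks are unrevealed, so (P2) applies to each of them. Let $\Pi$ be the orthogonal projector on the columns of $U$ that correspond to the coordinates supplied by (P2). Then

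$$\|\Pi v\|^2\ge\sum_{j\text{ unfinished}}\frac{\gamma_j^2s_j^2m_j}3\ge100\,\epsilon^2,\qquad\|\Pi x\|^2\le\sum_jm_js_j^2\le C_*\epsilon^2.$$

Let $v_\perp=v-x\,(x^\top v)/\|x\|^2$. Since $\|v\|\le C_*\sqrt D$, a further decrease of $D_0$ ensures that

$$\|v_\perp\|\ge\|\Pi v\|-\frac{\|\Pi x\|\,\|v\|}{\|x\|}\ge10\epsilon-C_*\epsilon\sqrt D\ge8\epsilon.$$

The first column of $\operatorname{grad}f(X)=\operatorname{skew}(vx^\top)X$ is $\frac12\|x\|^2v_\perp$. Hence $\|\operatorname{grad}f(X)\|\ge2\epsilon$, and the algorithm fails.

Averaged over $U$ and the seed, the success probability is thus at most $1/10$. The same bound then holds for some fixed $U$. Since $a\ge\Gamma/4$, the proposition follows with $c=c_2/8$. ∎
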